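\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ML}{\hat\theta_n^{\mathrm{ML}}}
\newcommand{\JE}{\hat\theta_n^{\mathrm{J}}}
\newcommand{\dv}{\operatorname{div}}
\allowdisplaybreaks

\title{Stein's paradox for truncated multivariate distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how truncation to a convex domain affects Stein's paradox for a normal location parameter, with known covariance and Kullback--Leibler loss. Without truncation, the posterior mean under Jeffreys' prior is the sample mean, which is admissible exactly in dimensions one and two. We show that it is inadmissible under every convex truncation in dimension at least three. In the plane the shape of the domain decides: if the boundary consists of finitely many $C^2$ arcs, the estimator is admissible if and only if the domain is a polygon. On a disc, neither this estimator nor the maximum likelihood estimator is minimax. These results hold for every sample size. They follow from a correspondence between attainable risk reductions and Hardy inequalities for the Fisher metric.
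\end{abstract}

\section{Introduction}

When a normal vector is recorded only if it falls in a set $K\subset\R^d$, the sample mean no longer estimates the location parameter $\mu$. Its role passes to the maximum likelihood estimator (MLE), whose computation and existence are studied in \cite{DGTZ,LRS}. Estimators that avoid the normalising constant come from score matching \cite{LKW} and from the Stein identities of Fischer, Gaunt and Swan \cite{FGS}. The latter authors compare their estimators with the MLE in dimension two, on a square and on discs.

Without truncation, two is the largest dimension in which this benchmark cannot be improved. The sample mean is admissible for $d\le2$ and inadmissible for $d\ge3$ \cite{Stein56,JS}, and it is minimax for all $d$. We ask what becomes of these facts under truncation, and whether the square and the disc behave alike. We are not aware of earlier work on this question.

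We take $K$ convex and the covariance matrix $\Sigma$ known, and use Kullback--Leibler loss. We consider the MLE and the posterior mean under Jeffreys' prior. For $K=\R^d$ the loss is quadratic and both estimators of $\mu$ equal the sample mean. Theorem \ref{thm:shape} gives the following answer for samples of size $n$.
\begin{itemize}
\item On an interval or a planar polygon, the Jeffreys estimator is admissible for every $n$. Estimators dominating the MLE gain only $o(n^{-2})$ on average over any ball.
\item On a planar domain with a curved boundary arc, and on every convex domain when $d\ge3$, both estimators are inadmissible for every $n$. The risk can be lowered at every $\mu$ by an amount of order $n^{-2}$, which is the order of the James--Stein gain at a fixed $\mu\neq 0$.
\item On a disc, or any ellipsoid with $d\geq 2$, this gain is uniform in $\mu$, so neither estimator is minimax.
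\end{itemize}

The closest earlier work relates admissibility to recurrence. Brown \cite{Brown71} proved an equivalence for the untruncated normal mean, Johnstone \cite{Johnstone} treated the Poisson mean, and Eaton \cite{Eaton} gave a general sufficient condition. For general smooth models, Levit \cite{Levit}, Komaki \cite{Komaki} and Hartigan \cite{Hartigan} connected the second-order term of the risk, as $n\to\infty$, with elliptic operators on the parameter space. In particular, Komaki showed that positive superharmonic functions for the Fisher metric give asymptotic improvements on Jeffreys' prior in prediction, and that negative curvature produces such functions already in dimension two. Stein effects in dimension two are also known for Poisson and gamma parameters under certain losses \cite{CZ,Berger}. Theorems \ref{thm:gain} and \ref{thm:converse} below give a non-asymptotic correspondence in both directions, with constants depending only on $d$. They apply to every natural exponential family with log-concave densities and parameter space $\R^d$.

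Our improved estimators rest on the divergence form of the identity used in \cite{FGS},
\begin{align}\label{eq:stein}
\E_\theta\bigg[\frac{\dv(p_\theta v)(X)}{p_\theta(X)}\bigg]=0,
\end{align}
for vector fields $v$ with no flux through $\partial K$. The use of such identities to compare risks is due to Stein \cite{Stein81} and, in exponential families, to Hudson \cite{Hudson} and Berger \cite{Berger}. The converse combines Blyth's method \cite{Blyth} with a Poincar\'e inequality for the Jeffreys posterior. The shape of $K$ enters because the Fisher metric is comparable to the sum of the Euclidean metric and the Hilbert metric of $K$.

Section \ref{sec:normal} establishes the general correspondence and applies it to the truncated normal distribution. Section \ref{sec:product} carries the conclusions over to truncated products, such as the normal--gamma model of \cite{FGS}.

Throughout, $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ are Euclidean. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Symmetric matrices are compared as quadratic forms. Constants $c_K,C_K$ may also depend on the model, but not on $n$ or on the unknown parameter. A \emph{test function} is a compactly supported Lipschitz function.

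\section{Normal distribution truncated to a convex domain}\label{sec:normal}

Let $K\subset\R^d$ be non-empty, open and convex, and let $\Sigma$ be known. In terms of $\theta=\Sigma^{-1}\mu\in\R^d$, the normal distribution truncated to $K$ has density
\begin{align}\label{eq:family}
p_\theta(x)=e^{\langle\theta,x\rangle-\psi(\theta)}h(x),\qquad \psi(\theta)=\log\int e^{\langle\theta,x\rangle}h(x)\,dx,
\end{align}
with $h(x)=\exp(-x^\top\Sigma^{-1}x/2)\mathbf 1_K(x)$. Up to and including Corollary \ref{cor:iff} we use only the following properties.

\begin{Assumption}\label{ass}
The function $h$ is log-concave, $\{h>0\}=K$, and $\psi$ is finite on $\R^d$.
\end{Assumption}

Write $I=\nabla^2\psi$ for the Fisher information and $J=\sqrt{\det I}$ for Jeffreys' prior. Let $\phi$ be the Legendre transform of $\psi$. The mean map $\nabla\psi:\R^d\to K$ is a diffeomorphism with inverse $\nabla\phi$ \cite[Theorem 3.6]{Brown86}, and a separating hyperplane shows that $\phi=\infty$ off $K$. The loss of an estimate $a$ is
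\begin{align}\label{eq:loss}
L(\theta,a)=\int p_a\log\frac{p_a}{p_\theta}=\psi(\theta)-\psi(a)-\langle\nabla\psi(a),\theta-a\rangle=\phi(y)-\langle\theta,y\rangle+\psi(\theta),\qquad y=\nabla\psi(a),
\end{align}
and the risk is $R(\theta,\hat\theta)=\E_\theta L(\theta,\hat\theta)$. An estimator is admissible if no other has risk that is nowhere larger and somewhere smaller. For an i.i.d.\ sample $X_1,\dots,X_n$, the MLE is $\ML=\nabla\phi(\overline X)$. The posterior mean under the prior $J(\theta)\,d\theta$ is denoted by $\JE$; it exists by Lemma \ref{lem:post}. The corresponding estimators of $\mu$ are obtained on multiplying by $\Sigma$.

The Fisher metric is $\Vert v\Vert_\theta^2=v^\top I(\theta)v$. Transported to $K$ by the mean map, the metric and its volume $J\,d\theta$ become
\begin{align*}
|v|_x^2=v^\top\Gamma(x)^{-1}v,\qquad \omega(x)\,dx=\frac{dx}{\sqrt{\det\Gamma(x)}},\qquad\text{where }\Gamma=I\circ\nabla\phi=(\nabla^2\phi)^{-1}.
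\end{align*}
We identify functions of $\theta$ with functions of $x=\nabla\psi(\theta)$, and put
\begin{align*}
|\nabla f|_*^2=\nabla_\theta f^\top I^{-1}\nabla_\theta f=\nabla_xf^\top\Gamma\,\nabla_xf,\qquad
\En(f)=\int_{\R^d}|\nabla f|_*^2\,J\,d\theta=\int_K|\nabla f|_*^2\,\omega\,dx.
\end{align*}

\begin{Definition}[Hardy weight]
A measurable $W\ge0$ is a Hardy weight if $\int Wf^2J\,d\theta\le\En(f)$ for all test functions $f$. The model is recurrent if every Hardy weight vanishes almost everywhere, and transient otherwise.
\end{Definition}

This agrees with the usual terminology for Brownian motion in the Fisher metric.

We need two known facts about log-concave densities. The first is that such a density with mean zero and identity covariance is at least $c$ on $\{\Vert v\Vert\le c\}$ and at most $Ce^{-c\Vert v\Vert}$ everywhere; see \cite[Theorem 5.14]{LV} and \cite{KS}. Thus, for $x=\nabla\psi(a)$,
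\begin{align}\label{eq:envelope}
c\,\mathbf 1\{|v|_x\le c\}\le J(a)\,p_a(x+v)\le Ce^{-c|v|_x}.
\end{align}
The second is that $|\E Y^3|\le2(\E Y^2)^{3/2}$ for a centred log-concave variable $Y$ \cite[Lemma 2]{BE}. As in \cite{BE}, it follows that $\psi$ and $\phi$ are self-concordant: their third derivatives are trilinear forms of norm at most $2$ for $\Vert\cdot\Vert_\theta$ and $|\cdot|_x$, respectively. In particular, $I$ changes by a factor of at most $e^{2s}$ along a path of Fisher length $s$. We also use the following standard consequences \cite[Section 4.1]{Nesterov}, in which $t=\Vert\theta-a\Vert_a$:
\begin{gather}
L(\theta,a)\ge t-\log(1+t),\qquad \langle\nabla\psi(\theta)-\nabla\psi(a),\theta-a\rangle\ge\frac{t^2}{1+t},\label{eq:sc1}\\
L(\theta,a)\le t^2\quad\text{and}\quad I(\theta)\asymp I(a)\qquad\text{if }t\le\tfrac12,\label{eq:sc2}\\
x+v\in K,\quad \phi(x+v)\le\phi(x)+\langle\nabla\phi(x),v\rangle+|v|_x^2\quad\text{and}\quad\Gamma(x+v)\asymp\Gamma(x)\qquad\text{if }|v|_x\le\tfrac12.\label{eq:sc3}
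\end{gather}

Since the constants do not depend on $h$, we can reduce to one observation. The sufficient statistic $X_1+\dots+X_n$ follows the model \eqref{eq:family} with $h$ replaced by the convolution $h^{*n}$, which satisfies Assumption \ref{ass} on $nK$. This replacement leaves both estimators unchanged and acts by
\begin{align}\label{eq:scaling}
(\psi,\,L,\,I,\,J,\,\En)\longmapsto(n\psi,\,nL,\,nI,\,n^{d/2}J,\,n^{d/2-1}\En).
\end{align}
The next two lemmas are stated for $n=1$.

\begin{Lemma}\label{lem:sample}
Fix $\theta$ and let $\lambda(x)=L(\theta,\nabla\phi(x))$. The sublevel sets of $\lambda$ are compact subsets of $K$, and $\E_\theta[(1+\lambda(X))^2]\le C$.
\end{Lemma}
\begin{proof}
By \eqref{eq:loss}, $\lambda$ is a closed convex function with domain $K$ and a unique minimiser, which gives the first claim.

Choose affine coordinates in which $X$ has mean zero and identity covariance. For $t\ge C$, \eqref{eq:envelope} shows that the convex set $D=\{p_\theta\ge e^{-t}\}$ lies between the centred balls of radii $c$ and $Ct$. If $y\in(1-e^{-t})D$, the ball of radius $ce^{-t}$ about $y$ is therefore contained in $D$, and
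\begin{align*}
e^{-\lambda(y)}=\inf_\xi\E_\theta e^{\langle\xi,X-y\rangle}\ge\inf_\xi\mathbb P_\theta(\langle\xi,X-y\rangle\ge0)\ge ce^{-(d+1)t}.
\end{align*}
Hence
\begin{align*}
\mathbb P_\theta\big(\lambda(X)>(d+1)t+C\big)\le e^{-t/2}\int\sqrt{p_\theta}+C\operatorname{vol}\big(D\setminus(1-e^{-t})D\big)\le Ce^{-t/2}+Ct^de^{-t},
\end{align*}
and the moment bound follows.
\end{proof}

\begin{Lemma}\label{lem:post}
Fix $x\in K$ and put $a=\nabla\phi(x)$ and $\ell=L(\cdot,a)$. Then $\int e^{-\ell}J\,d\theta\asymp1$. The Jeffreys posterior $\Pi_x\propto e^{-\ell}J\,d\theta$ and its mean $b$ have the following properties, where $\Pi_x[\cdot]$ denotes expectation.
\begin{description}
\item[(a)] $\Pi_x(\ell>t)\le Ce^{-ct}$ for all $t\ge0$.
\item[(b)] $\Vert b-a\Vert_a\le C$, $I(b)\asymp I(a)$, and $L(\theta,b)\le C(1+\ell(\theta))$ for all $\theta$.
\item[(c)] For every test function $f$ there is a number $\bar f$ such that
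\begin{align*}
\Pi_x\big[(1+\ell)^2(f-\bar f)^2\big]\le C\,\Pi_x\big[(1+\ell)^2|\nabla f|_*^2\big].
\end{align*}
\end{description}
\end{Lemma}
\begin{proof}
We have $p_\theta(x)=p_a(x)e^{-\ell(\theta)}$, while \eqref{eq:envelope} gives $p_a(x)\ge c/J(a)$ and $p_\theta(x)\le C/J(\theta)$. As $x$ is arbitrary, this proves
\begin{align}\label{eq:key}
e^{-L(\theta',\theta)}J(\theta')\le CJ(\theta)\qquad\text{for all }\theta,\theta'\in\R^d.
\end{align}
Choose affine coordinates in which $a=0$ and $I(a)=\mathrm{Id}$; the measure $J\,d\theta$ does not depend on this choice. Let $q=e^{-\ell}J$. On $B=\{\Vert\theta\Vert\le1/2\}$ we have $q\asymp1$ and $I\asymp\mathrm{Id}$ by \eqref{eq:sc2}.

Fix a unit vector $e$, and write $\ell(r)=\ell(re)$ and $w(r)=r^{d-1}q(re)$. Apply the second inequality in \eqref{eq:sc1} to the points $0$ and $re$, in both orders. This gives $r\ell'(r)\ge r^2/(1+r)$ and $r\ell'(r)\ge r\Vert e\Vert_{re}-1$. Therefore
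\begin{align}\label{eq:ray}
\ell'(r)\ge\tfrac15,\qquad r\ell'(r)\ge\tfrac1{20},\qquad\Vert e\Vert_{re}\le21\,\ell'(r)\qquad\text{for }r\ge\tfrac14.
\end{align}
For $s\ge r\ge1/4$ we have $\ell(s)-\ell(r)=L(se,re)+\ell'(r)(s-r)$, so \eqref{eq:key} yields $q(se)\le Cq(re)e^{-\ell'(r)(s-r)}$. With \eqref{eq:ray} we obtain
\begin{align}\label{eq:tail}
T(r):=\int_r^\infty w(s)\,ds\le Cw(r)\int_0^\infty(1+t/r)^{d-1}e^{-\ell'(r)t}\,dt\le\frac{Cw(r)}{\ell'(r)}.
\end{align}
In particular $T(1/4)\le C$ and $T'\le-c\ell'T$, so that $T(s)\le T(r)e^{-c(\ell(s)-\ell(r))}$. Integration over $e$ proves $\int q\asymp1$ and (a).

By \eqref{eq:sc1}, $\Vert\theta\Vert\le C(1+\ell(\theta))$. Thus (a) and Jensen's inequality give $\Vert b\Vert\le C$ and $\ell(b)\le C$. By \eqref{eq:ray}, the segment from $0$ to $b$ has Fisher length at most $C+21\ell(b)\le C$. Hence $I\asymp\mathrm{Id}$ along it, and $\Vert\nabla\ell(b)\Vert\le C$. The formula $L(\theta,b)=\ell(\theta)-\ell(b)-\langle\nabla\ell(b),\theta-b\rangle$ completes the proof of (b).

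For (c), put $\tilde w=(1+\ell)^2w$. Integration by parts, the decay of $T$ and \eqref{eq:tail} show that
\begin{align*}
\widetilde T(r):=\int_r^\infty\tilde w=(1+\ell(r))^2T(r)+\int_r^\infty2(1+\ell)\ell'T\le C(1+\ell(r))^2T(r)\le\frac{C\tilde w(r)}{\ell'(r)}.
\end{align*}
If $F$ is bounded and Lipschitz on $[1/4,\infty)$ with $F(1/4)=0$, then $\int F^2\tilde w=2\int FF'\widetilde T$. The Cauchy--Schwarz inequality therefore gives
\begin{align}\label{eq:hardy}
\int_{1/4}^\infty F^2\,\tilde w\le C\int_{1/4}^\infty(F'/\ell')^2\,\tilde w.
\end{align}
Let $\bar f$ be the Lebesgue average of $f$ over $B$, and take $F(r)=\min(4r-1,1)(f(re)-\bar f)$. By \eqref{eq:ray},
\begin{align*}
|F'|/\ell'\le21|\nabla f|_*+20|f-\bar f|\mathbf 1_B.
\end{align*}
Integrating \eqref{eq:hardy} over $e$, we bound the left-hand side of (c) by its right-hand side plus $C\int_B(f-\bar f)^2d\theta$. The Poincar\'e inequality on $B$ absorbs this last term.
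\end{proof}

We can now turn any Hardy weight into a reduction of risk.

\begin{Theorem}\label{thm:gain}
Let Assumption \ref{ass} hold, let $n\ge1$, and let $\hat\theta_n^\bullet$ be $\ML$ or $\JE$. Then $R(\theta,\hat\theta_n^\bullet)\le C/n$ for all $\theta$. For every Hardy weight $W\le n$ there is an estimator $\hat\theta_n^*$ such that
\begin{align*}
R(\theta,\hat\theta_n^*)\le R(\theta,\hat\theta_n^\bullet)-\frac{c}{n^2}\,\E_\theta W(\ML)\qquad\text{for all }\theta\in\R^d.
\end{align*}
\end{Theorem}
\begin{proof}
After the replacement \eqref{eq:scaling}, $W/n$ is a Hardy weight. So we may assume $n=1$ and $W\le1$. The bound on the risk follows from Lemmas \ref{lem:sample} and \ref{lem:post}(b).

The given estimator has the form $\delta=\nabla\log M$, with $M=e^\phi$ for the MLE and $M(x)=\int e^{\langle\theta,x\rangle-\psi(\theta)}J(\theta)\,d\theta$ for the Jeffreys estimator. Put $m=Mh$ and $a=\nabla\phi(x)$. In the two cases $m(x)$ equals $p_a(x)$ and $p_a(x)\int e^{-\ell}J\,d\theta$, respectively. Hence $m\asymp\omega$ by \eqref{eq:envelope} and Lemma \ref{lem:post}. Moreover, $\log m$ is locally Lipschitz on $K$, and almost everywhere
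\begin{align}\label{eq:logm}
\Vert\nabla\log m(x)\Vert_a\le\Vert\delta(x)-a\Vert_a+\Vert(\nabla\log p_a)(x)\Vert_a\le C.
\end{align}
Here we used Lemma \ref{lem:post}(b), and the fact that the concave function $v\mapsto\log p_a(x+v)$ has oscillation at most $C$ on $\{|v|_x\le c\}$.

Since $m\asymp\omega$, there is $c_0=c_0(d)\in(0,1]$ with $c_0\int Wf^2m\,dx\le\int\nabla f^\top\Gamma\nabla f\,m\,dx$ for all test functions on $K$. We apply the Agmon--Allegretto--Piepenbrink theorem \cite[Theorem 4.3]{PP}. It states that if $A$ is symmetric, locally bounded and locally uniformly elliptic on a domain, $V$ is locally bounded, and $\int Vf^2\le\int\nabla f^\top A\nabla f$ for all test functions, then $\dv(A\nabla u)+Vu=0$ has a positive weak solution. We obtain $u>0$ on $K$ with
\begin{align}\label{eq:pde}
\dv(m\Gamma\nabla u)+c_0Wmu=0.
\end{align}

Fix $x_0\in K$, choose affine coordinates with $x_0=0$ and $\Gamma(x_0)=\mathrm{Id}$, and divide \eqref{eq:pde} by $m(x_0)$. On the ball of radius $1/2$, the leading coefficients are uniformly elliptic and Lipschitz, and the zeroth-order coefficient is bounded. By \eqref{eq:sc3}, \eqref{eq:logm} and the bound on the third derivative of $\phi$, all these bounds depend only on $d$. Harnack's inequality and the interior $C^{1,\alpha}$ estimate \cite[Theorem 8.20 and Section 8.11]{GT} give $\Vert\nabla u(0)\Vert\le Cu(0)$. Consequently the continuous vector field $v=\Gamma\nabla\log u$ satisfies
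\begin{align}\label{eq:field}
|v(x)|_x\le C,\qquad\dv(mv)=-m\big(c_0W+|v|_x^2\big)\quad\text{weakly on }K.
\end{align}

We next verify the identity \eqref{eq:stein} for $v$. Fix $\theta$, and let $\chi_k=\min(1,(2-\lambda/k)_+)$ with $\lambda$ as in Lemma \ref{lem:sample}. The function $\chi_kp_\theta/m$ is a test function on $K$, and $\nabla\log(p_\theta/m)=\theta-\delta$. So \eqref{eq:field} gives
\begin{align*}
\E_\theta\big[\chi_k\langle\theta-\delta,v\rangle\big]+\E_\theta\langle\nabla\chi_k,v\rangle=\E_\theta\big[\chi_k(c_0W+|v|_X^2)\big].
\end{align*}
We have $\nabla\lambda(x)=a-\theta$, and $\Vert a-\theta\Vert_a\le C(1+\lambda(x))$ by \eqref{eq:sc1}. Hence $|\langle\nabla\chi_k,v\rangle|\le C\mathbf 1\{\lambda\ge k\}$ for $k\ge1$, and $|\langle\theta-\delta,v\rangle|\le C(1+\lambda)$. Lemma \ref{lem:sample} and dominated convergence yield
\begin{align}\label{eq:ibp}
\E_\theta\langle\delta-\theta,v\rangle=-\E_\theta\big[c_0W+|v|_X^2\big].
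\end{align}

Finally, put $y=\nabla\psi(\delta(x))$ and define
\begin{align}\label{eq:new}
\hat\theta^*(x)=\nabla\phi\big(y+\varepsilon v(x)\big).
\end{align}
By Lemma \ref{lem:post}(b), $|v|_y\le C|v|_x\le C$. For small $\varepsilon=\varepsilon(d)$, \eqref{eq:sc3} shows that \eqref{eq:new} is well defined and, with \eqref{eq:loss}, that
\begin{align*}
L(\theta,\hat\theta^*)-L(\theta,\delta)\le\varepsilon\langle\delta-\theta,v\rangle+C\varepsilon^2|v|_x^2.
\end{align*}
Take $\varepsilon\le1/C$. By \eqref{eq:ibp}, the expectation of the right-hand side is at most $-\varepsilon c_0\E_\theta W$.
\end{proof}

Conversely, a reduction of risk forces a Hardy inequality.

\begin{Theorem}\label{thm:converse}
Let Assumption \ref{ass} hold. For every $n\ge1$, every estimator $\hat\theta_n$ and every test function $f$,
\begin{align}
\int\big(R(\theta,\JE)-R(\theta,\hat\theta_n)\big)f^2J\,d\theta&\le\frac C{n^2}\,\En(f),\label{eq:convJ}\\
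\int\big(R(\theta,\ML)-R(\theta,\hat\theta_n)\big)f^2J\,d\theta&\le\frac C{n^2}\,\En(f)+\frac C{n^3}\int f^2J\,d\theta.\label{eq:convML}
\end{align}
\end{Theorem}
\begin{proof}
Assume $f\not\equiv0$. The left-hand sides are largest when $\hat\theta_n$ is the Bayes estimator for the prior $f^2J$, which is a function of the sufficient statistic. So we first work with $n=1$, in the notation of Lemma \ref{lem:post}.

Let $\delta=\delta(x)\in\{a,b\}$ be the estimate under study, and put $F=\Pi_x[f^2]$ and $b_f=\Pi_x[\theta f^2]/F$. For every $t\in\R^d$ the function $L(\theta,t)-L(\theta,b_f)$ is affine in $\theta$, so
\begin{align}\label{eq:regret}
\Pi_x[f^2L(\theta,t)]=\Pi_x[f^2L(\theta,b_f)]+FL(b_f,t).
\end{align}
Thus $b_f$ is the Bayes estimate, and we have to bound $\int FL(b_f,\delta)\,m\,dx$, where $m(x)=\int p_\theta(x)J(\theta)\,d\theta$. We claim that
\begin{align}\label{eq:claim}
FL(b_f,\delta)\le CQ,\qquad Q:=\Pi_x\big[(1+\ell)^2(f-\bar f)^2\big]+F\Vert\delta-b\Vert_a^2.
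\end{align}
Note that $\bar f^2\le2F+2Q$. Let $\varepsilon=\varepsilon(d)\le1$ be small, and suppose first that $Q\le\varepsilon F$. We have
\begin{align*}
F(b_f-b)=\Pi_x\big[(\theta-b)(f-\bar f)(f+\bar f)\big],\qquad\Vert\theta-b\Vert_a\le C(1+\ell(\theta)).
\end{align*}
The Cauchy--Schwarz inequality and $I(\delta)\asymp I(a)$ give $\Vert b_f-\delta\Vert_\delta\le C\sqrt{Q/F}\le1/2$, and \eqref{eq:sc2} proves \eqref{eq:claim}. If instead $Q>\varepsilon F$, then \eqref{eq:regret} and Lemma \ref{lem:post}(a),(b) give
\begin{align*}
FL(b_f,\delta)\le\Pi_x[f^2L(\theta,\delta)]\le C\,\Pi_x[f^2(1+\ell)]\le C(Q+\bar f^2)\le CQ.
\end{align*}
This proves the claim. By Lemma \ref{lem:post}(c), Fubini's theorem and Lemma \ref{lem:sample},
\begin{align*}
\int\Pi_x\big[(1+\ell)^2(f-\bar f)^2\big]m\,dx\le C\int|\nabla f|_*^2\,\E_\theta\big[(1+\lambda(X))^2\big]J\,d\theta\le C\En(f).
\end{align*}
Therefore
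\begin{align}\label{eq:one}
\int FL(b_f,\delta)\,m\,dx\le C\En(f)+C\sup_x\Vert\delta-b\Vert_a^2\int f^2J\,d\theta.
\end{align}
With $\delta=b$, the replacement \eqref{eq:scaling} turns \eqref{eq:one} into \eqref{eq:convJ}.

With $\delta=a$ it gives \eqref{eq:convML}, provided that $\Vert a-b\Vert_a\le C/n$ in the model generated by $h^{*n}$. To check this, use coordinates in which $a=0$ and $\ell=nL(\cdot,a)$ has identity Hessian at $0$. The derivatives of $\psi$ are cumulants of one observation, which \eqref{eq:envelope} bounds. Together with \eqref{eq:sc2}, this shows that on $\{\Vert\theta\Vert\le\sqrt n/2\}$ the third derivatives of $\ell$ are $O(n^{-1/2})$, while its fourth derivatives and the second derivatives of $\log J$ are $O(n^{-1})$. The implied constants depend only on $d$.

Let $A$ be the third derivative of $\ell$ at $0$, and let $e_1,\dots,e_d$ be the standard basis. Then $\langle\nabla\log J(0),\theta\rangle=\frac12\sum_jA[e_j,e_j,\theta]$. For $\Vert\theta\Vert\le n^{1/6}/2$ we obtain
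\begin{align*}
e^{-\ell(\theta)}\frac{J(\theta)}{J(0)}=e^{-\Vert\theta\Vert^2/2}\bigg(1-\frac16\Big(A[\theta,\theta,\theta]-3\sum_jA[e_j,e_j,\theta]\Big)+O\Big(\frac{1+\Vert\theta\Vert^6}n\Big)\bigg).
\end{align*}
The inner bracket is a Hermite polynomial of degree three, so it is orthogonal to linear functions under the Gaussian weight. By Lemma \ref{lem:post}(a) and \eqref{eq:sc1}, the region $\Vert\theta\Vert>n^{1/6}/2$ contributes $O(e^{-cn^{1/6}})$ to the posterior mean, and the same bound holds for the Gaussian integrals. Hence $\Vert b\Vert\le C/n$.
\end{proof}

\begin{Corollary}\label{cor:iff}
Let Assumption \ref{ass} hold. For each $n\ge1$, $\JE$ is admissible if and only if the model is recurrent. If the model is transient, there is a function $\gamma>0$ such that, for every $n$ and both choices of $\hat\theta_n^\bullet$, some estimator $\hat\theta_n^*$ satisfies
\begin{align}\label{eq:gamma}
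R(\theta,\hat\theta_n^*)\le R(\theta,\hat\theta_n^\bullet)-\frac{\gamma(\theta)}{n^2}\qquad\text{for all }\theta\in\R^d.
\end{align}
\end{Corollary}
\begin{proof}
Let the model be recurrent, and suppose that $\hat\theta_n$ dominates $\JE$. The two estimators then differ with positive probability under one, hence every, $\theta$. The loss \eqref{eq:loss} is strictly convex in $y$, so the estimator $\nabla\phi\big(\frac12\nabla\psi(\hat\theta_n)+\frac12\nabla\psi(\JE)\big)$ has strictly smaller risk than $\JE$ at every $\theta$. By \eqref{eq:convJ}, a positive multiple of the difference is a Hardy weight. This is a contradiction.

Let the model be transient. Then a positive multiple of $\mathbf 1_E$ is a Hardy weight for some bounded set $E$ of positive measure. Take balls $B_j\supset E$ increasing to $\R^d$. By the Poincar\'e inequality on $B_j$, some $\varepsilon_j\mathbf 1_{B_j}$ with $0<\varepsilon_j\le1$ is a Hardy weight. Hence $W=\sum_{j\ge1}2^{-j}\varepsilon_j\mathbf 1_{B_j}\le1$ is a Hardy weight that is bounded away from zero on compact sets. By the risk bound in Theorem \ref{thm:gain}, $\ML$ lies in $\{a:L(\theta,a)\le2C\}$ with probability at least $1/2$, for all $n$. This set is compact by Lemma \ref{lem:sample}, so Theorem \ref{thm:gain} gives \eqref{eq:gamma}.
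\end{proof}

We return to the truncated normal distribution. A linear change of variables preserves the loss, both estimators and all the geometric properties considered below, so we take $\Sigma=\mathrm{Id}$. For $x\in K$ put
\begin{align*}
\tau(x,v)=\sup\{t>0:x+tv\in K\},\qquad N_x(v)=\Vert v\Vert+\frac1{\tau(x,v)}+\frac1{\tau(x,-v)}.
\end{align*}
The last two terms are twice the infinitesimal Hilbert metric of $K$. Comparisons of the following kind are familiar for barrier functions in convex optimisation \cite{NN}.

\begin{Lemma}\label{lem:metric}
For the truncated normal distribution, $|v|_x\asymp N_x(v)$.
\end{Lemma}
\begin{proof}
With $a=\nabla\phi(x)$, we have
\begin{align}\label{eq:ratio}
\varrho(v):=\frac{p_a(x+v)p_a(x-v)}{p_a(x)^2}=\frac{h(x+v)h(x-v)}{h(x)^2}=e^{-\Vert v\Vert^2}\mathbf 1\{x\pm v\in K\}.
\end{align}
If $|v|_x\le c$, then $\varrho(v)\ge c$ by \eqref{eq:envelope}, and so $N_x(v)\le C$. If $N_x(v)<1$, then $\varrho(v)\ge e^{-1}$, and so $|v|_x\le C$ by \eqref{eq:envelope}. The claim follows by homogeneity.
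\end{proof}

The Hilbert geometry of a bounded polygon is bi-Lipschitz equivalent to the Euclidean plane \cite{Bernig}, whereas that of a disc is the hyperbolic plane. This difference lies behind our main result. Recall that a convex curve has a curvature at almost every point.

\begin{Theorem}\label{thm:shape}
Consider the normal distribution with known $\Sigma$, truncated to a non-empty open convex set $K\subset\R^d$, bounded or not.
\begin{description}
\item[(a)] Let $d=1$, or let $d=2$ and let $K$ be an intersection of finitely many (possibly zero) half-planes. Then $\JE$ is admissible for every $n$. If estimators $\hat\theta_n$ satisfy $R(\cdot,\hat\theta_n)\le R(\cdot,\ML)$, then for every ball $B$,
\begin{align*}
n^2\int_B\big(R(\theta,\ML)-R(\theta,\hat\theta_n)\big)\,d\theta\longrightarrow0\qquad\text{as }n\to\infty.
\end{align*}
\item[(b)] Let $d=2$, and let the curvature of $\partial K$ be positive on a set of positive length. Then $\JE$ and $\ML$ are inadmissible for every $n$, and \eqref{eq:gamma} holds.
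\item[(c)] Let $d\ge3$. Then the conclusions of (b) hold for every $K$.
\item[(d)] Let $d\ge2$ and let $K$ be an ellipsoid. Then \eqref{eq:gamma} holds with a constant $\gamma>0$. Neither $\JE$ nor $\ML$ is minimax, for any $n$.
\end{description}
In particular, if $d=2$ and $\partial K$ consists of finitely many $C^2$ arcs, then $\JE$ is admissible if and only if all the arcs are straight.
\end{Theorem}
\begin{proof}
(a) Write $K=\{l_1>0,\dots,l_k>0\}$ with affine functions $l_j$, and let
\begin{align*}
\Phi(x)=(x,\log l_1(x),\dots,\log l_k(x))\in\R^{d+k}.
\end{align*}
Since $1/\tau(x,v)=\max_j(-\langle\nabla l_j,v\rangle/l_j(x))_+$, Lemma \ref{lem:metric} gives
\begin{align*}
c_K\Vert\nabla\Phi(x)v\Vert\le|v|_x\le C_K\Vert\nabla\Phi(x)v\Vert.
\end{align*}
By the Cauchy--Binet formula, $\omega$ is at most $C_K$ times the sum of the absolute values of the $d\times d$ minors of $\nabla\Phi$. Each component of $\Phi$ is a strictly increasing function of an affine function. So any $d$ components define a map that is either injective or has identically vanishing Jacobian. Hence the compact set $\{\Vert\Phi\Vert\le r\}\subset K$ has $\omega$-measure at most $C_Kr^d\le C_Kr^2$ for $r\ge1$.

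For $r\ge2$, let $f_r=\min\big(1,(2-\log\Vert\Phi\Vert/\log r)_+\big)$. This test function equals $1$ on any given compact set once $r$ is large. Splitting the range $r\le\Vert\Phi\Vert\le r^2$ into dyadic shells, we find
\begin{align*}
\En(f_r)\le\frac{C_K}{(\log r)^2}\int_{r\le\Vert\Phi\Vert\le r^2}\frac{\omega\,dx}{\Vert\Phi\Vert^2}\le\frac{C_K}{\log r}.
\end{align*}
Thus the model is recurrent, and Corollary \ref{cor:iff} applies. For the MLE, insert $f_r$ in \eqref{eq:convML}, multiply by $n^2$, and let first $n$ and then $r$ tend to infinity.

(b) After a rotation, the convex function $g(s)=\inf\{t:(s,t)\in K\}$ is finite on an open interval, and $g''>0$ on a subset of positive measure. We can therefore find a compact set $E$ of positive measure, $\eta>0$ and $0<y_0<\eta^3/2$ such that, for $s\in E$,
\begin{align*}
g(s+t)+g(s-t)-2g(s)\ge\eta t^2\quad\text{for }|t|\le\eta,\qquad(s,g(s)+y)\in K\quad\text{for }0<y\le2y_0.
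\end{align*}
Let $x=(s,g(s)+y)$ with $s\in E$ and $0<y\le y_0$, and suppose that $x\pm v\in K$. Then $g(s)+y\pm v_2>g(s\pm v_1)$. For given $v_1$, these two inequalities confine $v_2$ to an interval of length at most $2y$. Adding them gives $\eta v_1^2<2y$ when $|v_1|\le\eta$. The case $|v_1|>\eta$ cannot occur, since shortening $v$ would then give $\eta^3<2y$.

So $\{v:x\pm v\in K\}$ has area at most $C_Ky^{3/2}$. By \eqref{eq:sc3} it contains the ellipse $\{|v|_x\le1/2\}$, whose area is $\pi/(4\omega(x))$. Hence $\omega(x)\ge c_Ky^{-3/2}$. Lemma \ref{lem:metric} gives $|e_2|_x\le C_K/y$ for the vertical unit vector $e_2$. A test function $f$ vanishes near $\partial K$, so integration along the vertical segment above $s$ yields
\begin{align*}
f(x)^2\le\int_0^{y_0}\frac{|e_2|^2}{\omega}\,dy\int_0^{y_0}|\nabla f|_*^2\,\omega\,dy\le C_K\int_0^{y_0}\frac{dy}{\sqrt y}\int_0^{y_0}|\nabla f|_*^2\,\omega\,dy.
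\end{align*}
Integrate over the compact set of points $x$ with $s\in E$ and $y_0/2\le y\le y_0$, on which $\omega$ is bounded. It follows that a positive multiple of the indicator of this set is a Hardy weight. The model is transient, and Corollary \ref{cor:iff} applies.

(c) By \eqref{eq:sc3}, the Riemannian manifold $(K,|\cdot|_x)$ is complete and its unit balls have volume at least $c$. As it is not compact, its volume is infinite. We use the following theorem of Gromov \cite{Gromov}, in the form proved by Wenger \cite[Theorem 1.2]{Wenger}. Suppose that in a complete Riemannian manifold every compactly supported integral $k$-cycle $Z$, for $1\le k\le d-1$, bounds an integral current of mass at most $C\operatorname{diam}(\operatorname{spt}Z)\,\mathbf M(Z)$, where $\mathbf M$ denotes mass. Then every integral $(d-1)$-cycle $Z$ bounds an integral current of mass at most $C'\mathbf M(Z)^{d/(d-1)}$, with $C'$ depending only on $C$ and $d$.

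To check the hypothesis, note first that segments minimise $N$-length. This is clear for the term $\Vert v\Vert$. Suppose that the ray from $x_0$ through $x_1$ meets $\partial K$, and let $l$ be affine, positive on $K$ and zero at the meeting point. Then $1/\tau(x,v)\ge-\langle\nabla\log l(x),v\rangle$ for all $x$ and $v$, with equality along the segment from $x_0$ to $x_1$. So the segment minimises the integral of $1/\tau(x,v)$. If the ray stays in $K$, that integral is zero on the segment. The term $1/\tau(x,-v)$ is treated by reversing the path.

Next, for $x_0\in K$ and $0<s\le1$, the homothety $H_s(x)=x_0+s(x-x_0)$ maps $K$ into itself. Hence $N_{H_s(x)}(sv)\le N_x(v)$. By Lemma \ref{lem:metric}, each $H_s$ is therefore $C$-Lipschitz for the Fisher metric, and the Fisher length of a segment is at most $C$ times the distance between its ends. Given $Z$, choose $x_0\in\operatorname{spt}Z$. The image of $[0,1]\times Z$ under $(s,x)\mapsto H_s(x)$ has boundary $Z$, and its mass is at most
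\begin{align*}
C\int\!\!\int_0^1|x-x_0|_{H_s(x)}\,ds\,d\Vert Z\Vert(x)\le C\operatorname{diam}(\operatorname{spt}Z)\,\mathbf M(Z).
\end{align*}

Now let $\Omega$ be a relatively compact smooth domain in $K$. By the constancy theorem, any filling of $\partial\Omega$ differs from $\Omega$ by a multiple of $K$. Since $K$ has infinite volume, $\Omega$ is the only filling of finite mass. Thus $\operatorname{vol}(\Omega)\le C\operatorname{area}(\partial\Omega)^{d/(d-1)}$ in the Fisher metric. The coarea formula gives $\Vert f\Vert_{L^{d/(d-1)}(\omega)}\le C\int|\nabla f|_*\,\omega\,dx$. Applying this to $|f|^{2(d-1)/(d-2)}$, we obtain
\begin{align*}
\Vert f\Vert_{L^{2d/(d-2)}(\omega)}^2\le C\En(f).
\end{align*}
By H\"older's inequality, every $W\ge0$ with $\int W^{d/2}\omega\,dx\le c$ is a Hardy weight. So the model is transient.

(d) As $K$ is bounded, $\Vert v\Vert\le\operatorname{diam}(K)/\tau(x,v)$. By Lemma \ref{lem:metric}, the Fisher metric is then bi-Lipschitz equivalent to the Hilbert metric of $K$, which for an ellipsoid is the Klein model of hyperbolic space. In that space $\frac14(d-1)^2\int f^2\le\int|\nabla f|^2$ for all test functions \cite{McKean}. Hence some constant $c_K\in(0,1]$ is a Hardy weight, and Theorem \ref{thm:gain} gives \eqref{eq:gamma} with constant $\gamma$. The maximal risks are finite by the same theorem, so they are strictly reduced.
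\end{proof}

\begin{Remark}
Formula \eqref{eq:new} is an analogue of the James--Stein estimator, to which it reduces for $K=\R^d$, $u(x)=\Vert x\Vert^{-(d-2)/2}$ and $\varepsilon=2$. Suppose that $K$ is a disc, $\Sigma$ is a multiple of the identity and $W$ is a positive constant. Averaging over rotations gives a radial positive solution of \eqref{eq:pde}, so $u$ solves an ordinary differential equation. Integrating \eqref{eq:pde} over concentric discs shows that $u$ decreases with the radius. The MLE is thus improved by moving $\overline X$ towards the centre of the disc before solving the likelihood equation.
\end{Remark}

\begin{Remark}
In the last sentence of Theorem \ref{thm:shape}, $C^2$ cannot be replaced by $C^1$. Consider the Baire space of bounded open convex planar sets, with the Hausdorff distance. For a closed disc $B$ with rational centre and radius, and for $j\ge1$, let $U_{B,j}$ be the interior of the following family: all $K$ such that either $B\not\subset K$, or some test function $f$ on $K$ has $f\ge1$ on $B$ and $\En(f)<1/j$.

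The norm $N_x$ depends continuously on $K$, locally uniformly in $x$. By Lemma \ref{lem:metric} and the proof of (a), $U_{B,j}$ therefore contains every polygon $P$ with $B\subset P$ or $B\not\subset\overline P$, and so it is dense. Every $K$ that lies in all the $U_{B,j}$ gives a recurrent model. Since a generic convex body is strictly convex with $C^1$ boundary \cite{Klee}, there are domains of this kind on which $\JE$ is admissible. For non-polygonal boundaries whose curvature vanishes almost everywhere, we have no criterion more explicit than Corollary \ref{cor:iff}.
\end{Remark}

\section{Truncated products of log-concave distributions}\label{sec:product}

Let $h_1,\dots,h_d$ be positive log-concave functions on open intervals. Let $K$ be a bounded open convex set whose closure lies in the product of these intervals. We consider the truncated product densities
\begin{align}\label{eq:product}
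p_\theta(x)\propto\mathbf 1_K(x)\prod_{i=1}^de^{\theta_ix_i}h_i(x_i),\qquad\theta\in\R^d.
\end{align}

\begin{Theorem}\label{thm:product}
All conclusions of Theorem \ref{thm:shape} hold for the model \eqref{eq:product}.
\end{Theorem}
\begin{proof}
Assumption \ref{ass} holds with $h(x)=\mathbf 1_K(x)\prod_ih_i(x_i)$, and $c_K\le h\le C_K$ on $K$. The ratio $\varrho(v)=h(x+v)h(x-v)/h(x)^2$ therefore lies between two positive multiples of $\mathbf 1\{x\pm v\in K\}$. Since also $\Vert v\Vert\le\operatorname{diam}(K)/\tau(x,v)$, the proof of Lemma \ref{lem:metric} gives $c_KN_x(v)\le|v|_x\le C_KN_x(v)$. The proof of Theorem \ref{thm:shape} used the normal density only through this comparison, and it remains valid with constants that depend on the model.
\end{proof}

As an example, take the product of $N(\mu,\sigma^2)$ and a gamma distribution with shape $\alpha\ge1$ and rate $\beta$, where $\sigma^2$ and $\alpha$ are known. This is \eqref{eq:product} with
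\begin{align*}
h_1(x_1)=e^{-x_1^2/(2\sigma^2)},\qquad h_2(x_2)=x_2^{\alpha-1},\qquad\theta=(\mu/\sigma^2,-\beta).
\end{align*}
We allow every real $\beta$, as we may because $K$ is bounded. In \cite{FGS} this product is truncated to the unit disc centred at $(0,2)$. By Theorem \ref{thm:product}, the risks of $\ML$ and $\JE$ on that disc can be lowered by $c_K/n^2$ at all parameter values simultaneously. If the disc is replaced by any inscribed polygon, however many sides it has, then $\JE$ is admissible for every $n$.

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}

\bibitem{Berger} J.~Berger. Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters. \emph{Ann. Statist.} 8, 1980.

\bibitem{Bernig} A.~Bernig. Hilbert geometry of polytopes. \emph{Arch. Math.} 92, 2009.

\bibitem{Blyth} C.~R.~Blyth. On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 1951.

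\bibitem{Brown71} L.~D.~Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 1971.

\bibitem{Brown86} L.~D.~Brown. \emph{Fundamentals of Statistical Exponential Families}. IMS, 1986.

\bibitem{BE} S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. \emph{COLT}, 2015. arXiv:1412.1587.

\bibitem{CZ} M.~L.~Clevenson and J.~V.~Zidek. Simultaneous estimation of the means of independent Poisson laws. \emph{J. Amer. Statist. Assoc.} 70, 1975.

\bibitem{DGTZ} C.~Daskalakis, T.~Gouleakis, C.~Tzamos and M.~Zampetakis. Efficient statistics, in high dimensions, from truncated samples. \emph{FOCS}, 2018.

\bibitem{Eaton} M.~L.~Eaton. A statistical diptych: admissible inferences--recurrence of symmetric Markov chains. \emph{Ann. Statist.} 20, 1992.

\bibitem{FGS} A.~Fischer, R.~E.~Gaunt and Y.~Swan. Stein's method of moments for truncated multivariate distributions. arXiv:2312.09344, 2023.

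\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed. Springer, 1983.

\bibitem{Gromov} M.~Gromov. Filling Riemannian manifolds. \emph{J. Differential Geom.} 18, 1983.

\bibitem{Hartigan} J.~A.~Hartigan. Asymptotic admissibility of priors and elliptic differential equations. \emph{IMS Collections} 8, 2012.

\bibitem{Hudson} H.~M.~Hudson. A natural identity for exponential families with applications in multiparameter estimation. \emph{Ann. Statist.} 6, 1978.

\bibitem{JS} W.~James and C.~Stein. Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.} 1, 1961.

\bibitem{Johnstone} I.~Johnstone. Admissibility, difference equations and recurrence in estimating a Poisson mean. \emph{Ann. Statist.} 12, 1984.

\bibitem{KS} A.~K.~H.~Kim and R.~J.~Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.} 44, 2016.

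\bibitem{Klee} V.~Klee. Some new results on smoothness and rotundity in normed linear spaces. \emph{Math. Ann.} 139, 1959.

\bibitem{Komaki} F.~Komaki. Shrinkage priors for Bayesian prediction. \emph{Ann. Statist.} 34, 2006.

\bibitem{LRS} M.~Levine, D.~Richards and J.~Su. Non-steepness and maximum likelihood estimation properties of the truncated multivariate normal distributions. arXiv:2303.10287, 2023.

\bibitem{Levit} B.~Ya.~Levit. Minimax estimation and positive solutions of elliptic equations. \emph{Theory Probab. Appl.} 27, 1982.

\bibitem{LKW} S.~Liu, T.~Kanamori and D.~J.~Williams. Estimating density models with truncation boundaries using score matching. \emph{J. Mach. Learn. Res.} 23, 2022.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.

\bibitem{McKean} H.~P.~McKean. An upper bound to the spectrum of $\Delta$ on a manifold of negative curvature. \emph{J. Differential Geom.} 4, 1970.

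\bibitem{Nesterov} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{NN} Yu.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{PP} Y.~Pinchover and G.~Psaradakis. On positive solutions of the $(p,A)$-Laplacian with potential in Morrey space. \emph{Anal. PDE} 9, 2016.

\bibitem{Stein56} C.~Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp.} 1, 1956.

\bibitem{Stein81} C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1981.

\bibitem{Wenger} S.~Wenger. Isoperimetric inequalities of Euclidean type in metric spaces. \emph{Geom. Funct. Anal.} 15, 2005.

\end{thebibliography}

\end{document}
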